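# A Short Proof That Sparse Representations of Randomly Projected Data Preserve Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Xu and Ramadge showed that when manifold data are randomly projected and then sparsely coded, distances between the codes track distances between the original points. The hard ingredient is the Baraniuk–Wakin manifold embedding theorem. We give a short proof of the whole result, including that ingredient. First, we show that every chord of the manifold is almost parallel to a chord of one finite net. This removes the tangent space nets and tangent space comparisons of earlier proofs. Second, we obtain the embedding theorem from a single union bound. Finally, we pass to the codes by expanding a square. The resulting rate is slightly better than the original one. We also show that the original upper bound requires the two codes to have matching signs, and we give a sharp replacement when they do not.

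## 1 Introduction

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ hold points of a compact $K$-dimensional submanifold $\mathcal X\subset\mathbb R^p$. Let $\mathbf T\in\mathbb R^{d\times p}$, $d<p$, be a uniformly random matrix with orthonormal rows. For $\lambda>0$, a dictionary $\mathbf B=[\mathbf b_1,\dots,\mathbf b_m]$ and weights $\mathbf W=[\mathbf w_1,\dots,\mathbf w_n]$ are learned from the projected data by solving

$$\min_{\mathbf B,\mathbf W}\ \tfrac12\|\mathbf{TX}-\mathbf{BW}\|_F^2+\lambda\|\mathbf W\|_1\qquad\text{s.t.}\quad\|\mathbf b_i\|\le1,\ \ i=1,\dots,m. \tag{1}$$

Here $\|\cdot\|_1$ is the entrywise $l_1$-norm and $\|\cdot\|$ is the Euclidean norm. Let $\mu_j=\|\mathbf{Tx}_j-\mathbf{Bw}_j\|$. Let $M(\mathbf B)$ be the mutual coherence, that is, the largest absolute cosine between two different nonzero columns (zero if there is no such pair).

Theorem 3 of Xiang, Xu and Ramadge [1] says how much of the original geometry survives in the weights. We take it as their main theorem, since their other two theorems are qualitative injectivity statements. It asserts that, with probability $1-\rho$, if $\mathbf w_1$ and $\mathbf w_2$ are supported on the same $\kappa$ codewords, then

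$$\|\mathbf x_1-\mathbf x_2\|^2\le(p/d)(1+\epsilon_1)(1+\epsilon_2)\big(\|\mathbf w_1-\mathbf w_2\|^2+2\mu_1^2+2\mu_2^2\big), \tag{2}$$

$$\|\mathbf x_1-\mathbf x_2\|^2\ge(p/d)(1-\epsilon_1)(1-\epsilon_2)\,\|\mathbf w_1-\mathbf w_2\|^2, \tag{3}$$

where $\epsilon_2=(\kappa-1)M(\mathbf B)$ and, for any small $\eta>0$,

$$\epsilon_1=O\Big(\big(K\ln(pVR\tau^{-1})\ln(1/\rho)/d\big)^{1/2-\eta}\Big). \tag{4}$$

The parameters $V$, $1/\tau$ and $R$ are the volume, condition number and geodesic covering regularity of $\mathcal X$.

The difficulty is to control $\mathbf T$ on all chords of $\mathcal X$ at once, with no dependence on $n$. This is the theorem of Baraniuk and Wakin [2]. A long chord can be handled by rounding its endpoints to a net, but rounding destroys the direction of a short chord. The existing proofs [2–6] therefore treat tangent directions as a second family to be covered. This includes the single-scale proof of [4], which is the closest in form to ours. The recent treatment in [7, Lemma 27] takes the same route. It replaces a short chord by a tangent vector, moves that vector to the tangent space at a net point using a theorem on angles between tangent spaces, and rounds it to a second net built in that space.

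We avoid the second family by *making the short chord longer*. First (§2), we follow a geodesic in the direction of the chord until the chord is long enough to round. The two geometric facts needed are classical [8, 9], and we prove them from the definition of $\tau$. Second (§3), we apply the Johnson–Lindenstrauss estimate [10] to the net, in the manner of [2, 11]. Finally (§4), we deduce (2) and (3) from the lasso optimality conditions. The new step is Lemma 2, which we have not found in earlier work. The other lemmas are standard and are proved so that the whole argument is visible. We have not seen the supplement to [1], and its lasso calculation may well agree with ours.

One correction is needed. Inequality (2) is true if "the same codewords" means the same codewords *with the same signs*. It is false for equal supports alone (§5). We prove (3) for all signs, (2) for matching signs, and (2) with an optimal extra factor of 2 for all signs.

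## 2 Reducing the Manifold to a Finite Net

Throughout, $\mathcal X$ is smooth and compact, with $K\ge1$ and no boundary. This is the setting of [2]; boundaries were first treated in [6].

**Definition 1.** *The condition number of $\mathcal X$ is $1/\tau$, where $\tau$ is the largest number such that $(\mathbf x,\mathbf n)\mapsto\mathbf x+\mathbf n$ embeds the bundle of normal vectors of length less than $\tau$. An $r$-net is a subset of $\mathcal X$ that comes within Euclidean distance $r$ of every point of $\mathcal X$. The least size of an $r$-net is $G(r)$.*

The regularity $R$ is by definition a bound on geodesic covering numbers, and these are at least $G(r)$. It enters only when we translate our bound into (4), where we use it in the form

$$G(r)\le V\big(R\sqrt K/r\big)^K,\qquad 0<r\le\tau. \tag{5}$$

The condition number keeps the manifold close to each tangent plane, and each tangent plane close to the manifold.

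**Lemma 1** ([8, 9]). *Let $\mathbf x\in\mathcal X$.*

*(a) If $\mathbf n$ is a unit normal at $\mathbf x$ and $\mathbf y\in\mathcal X$, then $\mathbf n^T(\mathbf y-\mathbf x)\le\|\mathbf y-\mathbf x\|^2/(2\tau)$.*

*(b) If $\mathbf v$ is tangent at $\mathbf x$, $\|\mathbf v\|\le1$ and $h>0$, then some $\mathbf y'\in\mathcal X$ satisfies $\|\mathbf y'-\mathbf x-h\mathbf v\|\le h^2/(2\tau)$.*

*Proof.* (a) Let $0<t<\tau$, and let $\mathbf x'$ be a point of $\mathcal X$ nearest to $\mathbf c=\mathbf x+t\mathbf n$. The vector $\mathbf c-\mathbf x'$ is normal at $\mathbf x'$ and has length at most $t$, so $\mathbf x'=\mathbf x$ by Definition 1. Hence $\|\mathbf y-\mathbf x-t\mathbf n\|^2\ge t^2$. Expand and let $t\to\tau$.

(b) Let $\gamma:\mathbb R\to\mathcal X$ be the geodesic with $\gamma(0)=\mathbf x$ and $\gamma'(0)=\mathbf v$. Its speed is at most 1 and its acceleration is normal to $\mathcal X$. If $\gamma''(s)\ne0$, apply (a) to the points $\gamma(s)$ and $\gamma(s+t)$, with $\mathbf n$ in the direction of $\gamma''(s)$. This gives $\frac12t^2\|\gamma''(s)\|+o(t^2)\le t^2/(2\tau)$. Thus $\|\gamma''\|\le1/\tau$ everywhere, and $\mathbf y'=\gamma(h)$ works by Taylor's formula. □

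Part (a) turns a short chord into a tangent vector. Part (b) turns that vector back into a chord, now at a scale of our choosing. Both steps use the same tangent space.

**Lemma 2.** *Let $\delta>0$ and let $\mathcal P$ be a $\delta^2\tau$-net. For distinct $\mathbf x,\mathbf y\in\mathcal X$, the direction $\mathbf u=(\mathbf y-\mathbf x)/\|\mathbf y-\mathbf x\|$ is within $3\delta$ of a vector $(\mathbf a'-\mathbf a)/\ell$ with $\mathbf a,\mathbf a'\in\mathcal P$ and $\ell>0$.*

*Proof.* It is enough to find $\mathbf y'\in\mathcal X$ and $\ell\ge\delta\tau$ such that

$$\|\mathbf u-(\mathbf y'-\mathbf x)/\ell\|\le\delta, \tag{6}$$

because rounding $\mathbf x$ and $\mathbf y'$ to $\mathcal P$ then adds an error of at most $2\delta^2\tau/\ell\le2\delta$.

If $\|\mathbf y-\mathbf x\|\ge\delta\tau$, take $\mathbf y'=\mathbf y$ and $\ell=\|\mathbf y-\mathbf x\|$. Otherwise let $\mathbf v$ be the orthogonal projection of $\mathbf u$ onto the tangent space at $\mathbf x$. By Lemma 1(a), the normal component $\mathbf u-\mathbf v$ has length at most $\delta/2$. Lemma 1(b) with $h=\ell=\delta\tau$ gives $\mathbf y'$ with $\|\mathbf v-(\mathbf y'-\mathbf x)/\ell\|\le\delta/2$. These two bounds give (6). □

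No further geometry is needed.

## 3 Random Projections of the Manifold

Put $\mathbf A=\sqrt{p/d}\,\mathbf T$, which has operator norm $\sqrt{p/d}\ge1$. We start with the usual estimate for one vector (cf. [10, Lemma 2.2]), proved by the familiar comparison with a $\chi^2$ variable.

**Lemma 3.** *For fixed $\mathbf z\in\mathbb R^p$ and $0<s<1$,*
$$\Pr\big(\,\big|\|\mathbf{Az}\|-\|\mathbf z\|\big|>s\|\mathbf z\|\,\big)\le2e^{-ds^2/2}.$$

*Proof.* Assume $\|\mathbf z\|=1$, and let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^p$. By rotation invariance, $Z=d\|\mathbf{Az}\|^2$ has the law of

$$p\sum_{i\le d}g_i^2\big/\|\mathbf g\|^2=\mathbb E\Big[\sum_{i\le d}g_i^2\ \Big|\ \mathbf g/\|\mathbf g\|\Big].$$

The equality holds because the length and direction of $\mathbf g$ are independent. Jensen's inequality gives $\mathbb Ee^{tZ}\le(1-2t)^{-d/2}$ for all $t<1/2$. For $c=1\pm s$, take $t=(1-c^{-2})/2$, which has the sign of $c-1$. By Markov's inequality and $c\le e^{c-1}$, the corresponding tail has probability at most

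$$\Pr(tZ\ge tdc^2)\le c^de^{-d(c^2-1)/2}\le e^{-d(c-1)^2/2}=e^{-ds^2/2}.\qquad\square$$

By Lemma 2, a projection that nearly preserves distances on the net does so on all of $\mathcal X$. This gives the theorem of [2].

**Theorem 1.** *Let $0<\rho<1$ and $G=G(\tau/(81p))$, and suppose that*

$$\epsilon=\frac{1+\sqrt{2\ln(G^2/\rho)}}{\sqrt d} \tag{7}$$

*is less than 1. With probability at least $1-\rho$, all $\mathbf x,\mathbf y\in\mathcal X$ satisfy*

$$(1-\epsilon)\|\mathbf x-\mathbf y\|\le\|\mathbf A(\mathbf x-\mathbf y)\|\le(1+\epsilon)\|\mathbf x-\mathbf y\|.$$

*Proof.* Put $\delta=1/(9\sqrt p)$ and $s=\epsilon-1/\sqrt d$, and fix a $\delta^2\tau$-net of size $G$. It has fewer than $G^2/2$ pairs, and $2e^{-ds^2/2}=2\rho/G^2$. So by Lemma 3, with probability at least $1-\rho$, we have $\big|\|\mathbf{Az}\|-\|\mathbf z\|\big|\le s\|\mathbf z\|$ whenever $\mathbf z$ is a multiple of a difference of net points. Given a chord direction $\mathbf u$, Lemma 2 supplies such a $\mathbf z$ with $\|\mathbf u-\mathbf z\|\le3\delta$. Then

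$$\begin{aligned}\big|\|\mathbf{Au}\|-1\big|&\le\|\mathbf A(\mathbf u-\mathbf z)\|+s\|\mathbf z\|+\|\mathbf z-\mathbf u\|\\&\le3\delta\sqrt{p/d}+s(1+3\delta)+3\delta\ \le\ s+9\delta\sqrt{p/d}\ =\ \epsilon.\qquad\square\end{aligned}$$

## 4 Distances Between Sparse Representations

Fix $\mathbf B$. A vector $\mathbf w$ solves the lasso problem $\min_{\mathbf w}\frac12\|\mathbf y-\mathbf{Bw}\|^2+\lambda\|\mathbf w\|_1$ exactly when its residual $\mathbf r=\mathbf y-\mathbf{Bw}$ satisfies the subgradient conditions

$$|\mathbf b_i^T\mathbf r|\le\lambda\ \text{ for all } i,\qquad\mathbf b_i^T\mathbf r=\lambda\operatorname{sign}w_i\ \text{ if }w_i\ne0. \tag{8}$$

Consider two such solutions $(\mathbf y_j,\mathbf w_j,\mathbf r_j)$, $j=1,2$. We write $\Delta$ for differences, so that $\Delta\mathbf w=\mathbf w_1-\mathbf w_2$. The next lemma is the well-known firm nonexpansiveness of the lasso (see [12, 13]), with the cross term recorded.

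**Lemma 4.** *We have*

$$\|\Delta\mathbf y\|^2=\|\mathbf B\Delta\mathbf w\|^2+\|\Delta\mathbf r\|^2+\Gamma,\qquad0\le\Gamma\le\|\mathbf B\Delta\mathbf w\|^2+\|\Delta\mathbf r\|^2. \tag{9}$$

*If $\mathbf w_1$ and $\mathbf w_2$ have the same support, then $\Gamma=4\lambda\sum_{i:\,w_{1i}w_{2i}<0}|\Delta w_i|$.*

*Proof.* Squaring $\Delta\mathbf y=\mathbf B\Delta\mathbf w+\Delta\mathbf r$ gives the identity, with
$$\Gamma=2(\mathbf B\Delta\mathbf w)^T\Delta\mathbf r=2\sum_i\big[w_{1i}\,\mathbf b_i^T(\mathbf r_1-\mathbf r_2)+w_{2i}\,\mathbf b_i^T(\mathbf r_2-\mathbf r_1)\big].$$
The first expression gives the upper bound. In the second, every product is nonnegative by (8). On a common support, the $i$th bracket is $0$ if the signs agree and $2\lambda|\Delta w_i|$ if they differ. □

We can now prove the main theorem.

**Theorem 2.** *Let $\epsilon_1=4\epsilon$ with $\epsilon$ as in (7), and assume $\epsilon_1<1$. With probability at least $1-\rho$, the following hold simultaneously for every data set in $\mathcal X$, every optimal solution of (1), and every pair $\mathbf w_1,\mathbf w_2$ with a common support of size $\kappa\ge1$, where $\epsilon_2=(\kappa-1)M(\mathbf B)$.*

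*(a) The lower bound (3) holds.*

*(b) If the signs of $\mathbf w_1$ and $\mathbf w_2$ agree, the upper bound (2) holds.*

*(c) For arbitrary signs, (2) holds with $\Gamma$ added inside its last bracket. It also holds with its right side doubled instead.*

*Proof.* Since $\epsilon<1/4$, we have $(1-\epsilon)^{-2}\le1+\epsilon_1$ and $(1+\epsilon)^{-2}\ge1-\epsilon_1$. So on the event of Theorem 1, with $\mathbf y_j=\mathbf{Tx}_j$,

$$(p/d)(1-\epsilon_1)\|\Delta\mathbf y\|^2\le\|\Delta\mathbf x\|^2\le(p/d)(1+\epsilon_1)\|\Delta\mathbf y\|^2. \tag{10}$$

At an optimum of (1), every codeword in use has unit norm. Otherwise we could lower the penalty, without changing the fit, by lengthening the codeword and shrinking its weights (or by deleting its weights if it is zero). As $\Delta\mathbf w$ is supported on $\kappa$ such codewords,

$$\big|\|\mathbf B\Delta\mathbf w\|^2-\|\Delta\mathbf w\|^2\big|\le M(\mathbf B)\big(\|\Delta\mathbf w\|_1^2-\|\Delta\mathbf w\|^2\big)\le\epsilon_2\|\Delta\mathbf w\|^2. \tag{11}$$

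Each $\mathbf w_j$ solves the lasso problem for $\mathbf y_j$, and $\|\Delta\mathbf r\|^2\le2\mu_1^2+2\mu_2^2$. Put $U=(1+\epsilon_2)\|\Delta\mathbf w\|^2+2\mu_1^2+2\mu_2^2$. Then (9) and (11) give

$$(1-\epsilon_2)\|\Delta\mathbf w\|^2\le\|\Delta\mathbf y\|^2\le U+\Gamma\le2U,$$

with $\Gamma=0$ when the signs agree. Substituting into (10) proves all three parts. □

**The rate.** Put $\Lambda=pV^{1/K}R/\tau$. Since $G(\tau)\ge1$, (5) gives $\Lambda\ge p/\sqrt K\ge\sqrt p\ge\max(\sqrt K,\sqrt2)$. Using (5) again, $G\le(81\sqrt K\Lambda)^K\le(9\Lambda)^{2K}$. Therefore

$$\epsilon_1=O\left(\sqrt{\frac{K\ln(pV^{1/K}R\tau^{-1})+\ln(1/\rho)}{d}}\right) \tag{12}$$

with an absolute constant. This gives (4) with $\eta=0$, and with a sum in place of the product.

As usual, (4) is understood in the regime where its right side is small and $\rho$ is bounded away from 1. If $V<1$, the $V$ in (4) has to be read as $V^{1/K}$ or as 1, since otherwise merely shrinking a manifold with $K\ge2$ would make the logarithm negative. The bounds (7) and (12) are scale invariant and need no such convention.

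**The screening tests.** Lemma 4 also gives the tests ST2 and ST3 of [1]. The ball obtained below is known [12, 13]. Let $\|\mathbf x\|=\|\mathbf b_i\|=1$, and choose $\mathbf b_*\in\{\pm\mathbf b_i\}$ with $\mathbf x^T\mathbf b_*=\lambda_{\max}=\max_i|\mathbf x^T\mathbf b_i|$. For $\lambda\le\lambda_{\max}$, put

$$t=\lambda_{\max}-\lambda,\qquad\mathbf q=\mathbf x-t\mathbf b_*,\qquad\mathbf r_2=\frac{\lambda\mathbf x}{\lambda_{\max}},\qquad D=\|\mathbf q-\mathbf r_2\|=t\sqrt{\lambda_{\max}^{-2}-1}.$$

By (8), the input $\mathbf y_2=t\mathbf b_*+\mathbf r_2$ has fit $t\mathbf b_*$ and residual $\mathbf r_2$. With $\mathbf y_1=\mathbf x$, (9) gives $\|\mathbf q-\mathbf r_1\|^2+\|\mathbf r_1-\mathbf r_2\|^2\le D^2$. If $w_{1i}\ne0$, then $|\mathbf b_i^T\mathbf r_1|=\lambda$, so both $|\mathbf b_i^T\mathbf q|$ and $|\mathbf b_i^T\mathbf r_2|$ are at least $\lambda-D$. The first bound is ST3. The second implies ST2, which uses the weaker threshold $\lambda-2D$.

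## 5 An Example With Opposite Signs

We show that part (b) of Theorem 2 needs its sign condition, even at a global optimum of (1), and that the factor 2 in part (c) is optimal.

**The data.** Fix $a\in[0.9,1)$, take $p=2d$, and let $d\to\infty$. Let $\mathcal X$ be the circle of points $(a\cos\phi,a\sin\phi,\sqrt{1-a^2},0,\dots,0)$. These points have unit norm and no two are proportional, so the normalization and scale indifference assumptions of [1] hold. The parameters $V,R,\tau$ do not depend on $d$, so $\epsilon_1\to0$ for fixed $\rho$.

Take the two data points with $\phi=0$ and $\phi=\pi$, take $m=1$, and set $\lambda=\frac12\sqrt{d/p}$. Multiplying the projected data, the weights and $\lambda$ by $\sqrt{p/d}$ preserves optimality. So we may work with $\mathbf z_j=\mathbf{Ax}_j$ and $\lambda=\frac12$. In these units, (2) says

$$4a^2\le(1+\epsilon_1)E,\qquad E=(w_1-w_2)^2+2\mu_1^2+2\mu_2^2. \tag{13}$$

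By Lemma 3 with $s=d^{-1/4}$, with probability tending to 1 we have $\|\mathbf z_j\|=1+o(1)$ and $\|\mathbf z_1-\mathbf z_2\|=2a+o(1)$. We work on this event.

**The optimum.** For a unit codeword $\mathbf b$, (8) gives

$$|w_j|=\big(|\mathbf b^T\mathbf z_j|-\tfrac12\big)_+\le\tfrac12+o(1),\qquad\|\mathbf z_j\|^2=w_j^2+|w_j|+\mu_j^2.$$

The objective is therefore $\frac12\sum_j(\|\mathbf z_j\|^2-w_j^2)$. The unit codeword parallel to $\mathbf z_1-\mathbf z_2$ has $|\mathbf b^T\mathbf z_j|=a+o(1)$, so it does better than $\mathbf W=0$. Hence an optimal codeword is in use, has unit norm, and satisfies

$$w_1^2+w_2^2\ge2(a-\tfrac12)^2-o(1)\ge0.32-o(1).$$

Each $w_j^2$ is at most $\frac14+o(1)$, so both weights are nonzero. The supports are thus equal, with $\kappa=1$. Since $|w_j|\ge2w_j^2-o(1)$,

$$E\le2\sum_j(w_j^2+\mu_j^2)=2\sum_j\big(\|\mathbf z_j\|^2-|w_j|\big)\le4-8(a-\tfrac12)^2+o(1).$$

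For $a=0.9$, (13) would give $3.24\le2.72+o(1)$. So (2) fails with probability tending to 1. As $a\to1$, the ratio $4a^2/\big(4-8(a-\frac12)^2\big)$ tends to 2, so no smaller constant factor repairs it.

## 6 Conclusion

On a compact manifold without boundary, a short chord can be lengthened with almost no change of direction. The manifold embedding theorem then reduces to the Johnson–Lindenstrauss estimate on one finite subset of the manifold. No nets in tangent spaces, angles between tangent spaces or chaining are needed. One expansion of a square then gives the distance theorem of [1], with the sign condition that its upper bound requires. Like (4), our rate contains $\ln p$, which the longer chaining arguments of [3, 5, 6] avoid in their settings.
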